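# Quadratic Zonotopes: The Limits of Degree Reduction for Sparse Polynomial Zonotopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the degree of a sparse polynomial zonotope can be lowered when its factors may be chosen anew. Every polytope with $r$ vertices turns out to be exactly a quadratic zonotope with $\mathcal O(r^2\log r)$ factors. However, degree two can be exponentially expensive. The convex hull of $m$ cubes in orthogonal $m$-dimensional subspaces has a cubic representation of polynomial size, while enclosing it by one quadratic zonotope within a ratio $D\le\sqrt{m/\ln m}$ takes $\exp(\Theta(m/D^2))$ factors. A suitable intersection of two $n$-dimensional cubes requires $\exp(\Omega(n/D^2))$ factors, even if the set is split. We also construct sparse polynomial zonotopes with $n$ generators in $\mathbb R^n$ for which an interval enclosure loses a ratio of at most $\sqrt n$, and every union of quadratic zonotopes with polynomially many factors in total loses $\Omega(\sqrt n/\log^{5/2}n)$.

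**Index Terms:** Reachability analysis, sparse polynomial zonotopes, quadratic zonotopes, lower bounds.

## I. Introduction

The sparse polynomial zonotopes (SPZs) of Kochdumper and Althoff [1] place no limit on the polynomial degree, and their polytope conversion, convex hull, and quadratic map all raise it. Since a set has many parametrizations, it is not clear that high degrees are needed. A low-degree parametrization with additional factors might describe the same set, or enclose it tightly.

### A. State of the Art

Polynomial zonotopes with a degree fixed in advance were introduced in [2], and those of degree two are called quadratic zonotopes [3]. In [1], SPZs outperform quadratic zonotopes on benchmarks. This compares particular algorithms and does not exclude better algorithms for quadratic zonotopes. Hardness of intersection checking does not separate the two representations either, since it already occurs at degree two [4].

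Every polytope is an SPZ [1, Thm. 1]. For $r$ vertices, the conversion in [5] has degree $\lceil\log_2 r\rceil$ and $\mathcal O(r^2)$ generators. The one in [6] has $r$ generators and a degree linear in $r$. Quadratic maps of a Euclidean ball onto simple polygons appear in [7], but the factors of an SPZ range over a cube.

Approximation by polytopes with few vertices is well understood [8], and exponential lower bounds are known for linear extended formulations [9]. Neither theory gives lower bounds for quadratic zonotopes. Indeed, the convex hull of a small quadratic zonotope can be the correlation polytope, which has no small extended formulation [9]. We are not aware of an earlier superpolynomial lower bound on the number of factors of an enclosing quadratic zonotope.

Our lower bounds combine Grothendieck's inequality and a diagonal scaling in the style of Pietsch factorization [10] with the noncommutative Khintchine inequality [11]. Comparing a Gaussian average with an average over test directions is the idea behind the Gaussian average property of Banach spaces [12]. Matrix inequalities also underlie the exponential lower bounds for two-query locally decodable codes [13].

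### B. Overview

In Sec. II we lower the degree of the polytope conversion to two, which is optimal. We also show that no fixed degree represents simplices with the bounded order assumed in [1, (2)]. In Sec. III we derive an inequality that holds for every quadratic zonotope and deduce the bounds in Tab. I. They hold for all parametrizations and for any number of independent generators. Sec. IV gives a consequence for reachability analysis.

**Table I.** Enclosure by quadratic zonotopes within a ratio $D$, using $p$ dependent factors in total.

| Set | Lower bound | Upper bound | Lower bound allows splitting |
|---|---|---|---|
| Hull of $m$ cubes (Thm. 2) | $\ln 2p\ge cm/D^2$ | $\ln 2p\le C(m/D^2+\ln m)$ | no |
| Intersection of two cubes (Thm. 3) | $\ln 2p\ge cn/D^2$ | $\ln 2p\le Cn\ln(2D)/D^2$ for $D\le\sqrt n$ | yes |
| SPZ of order one (Thm. 4) | $D\ge c\sqrt n/\ln^{5/2}n$ for $p\le n^{2\ln n}$ | $D=\sqrt n$ with an interval | yes |

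### C. Notation

Sets are written in calligraphic letters, and $c,C$ are positive absolute constants whose values may change between statements. The $j$-th row of a matrix $A$ is $A_{(j,\cdot)}$. The restriction of a vector $a$ to an index set $\mathcal I$ is $a_{\mathcal I}$, and $e_a$ is a unit vector. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. For a random variable $Y$, we let $\|Y\|_{L_k}=(\mathbb E|Y|^k)^{1/k}$.

The standard simplex is $\Delta_r=\{y\in\mathbb R^r\mid y\ge0,\ \sum_a y_a=1\}$. Polytopes are bounded, and $\operatorname{conv}$ is the ordinary convex hull. For a compact set $\mathcal S$ we put
$$s_{\mathcal S}(d)=\max_{x\in\mathcal S}|d^Tx|,$$
which is the support function when $\mathcal S=-\mathcal S$.

## II. Polynomial Zonotopes of Bounded Degree

**Definition 1** (Sparse Polynomial Zonotope [1]). For $G\in\mathbb R^{n\times h}$, $G_I\in\mathbb R^{n\times q}$, and $E\in\mathbb N_0^{p\times h}$ with $p\ge1$, the associated SPZ is the image of $[-1,1]^{p+q}$ under
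$$F(\alpha,\beta)=\sum_{i=1}^h\Big(\prod_{k=1}^p\alpha_k^{E_{(k,i)}}\Big)G_{(\cdot,i)}+G_I\beta .$$
It has $p$ dependent factors, $h+q$ generators, and order $(h+q)/n$. Its degree is at most $\mu\ge1$ if no column sum of $E$ exceeds $\mu$. A *quadratic zonotope* is an SPZ of degree at most two.

**Example 1.** The map $\frac14(1+\alpha_1)\,[\,1+\alpha_2,\ 1-\alpha_2\,]^T$ represents the triangle with vertices $0,e_1,e_2$ as a quadratic zonotope. Degree one does not suffice, because a triangle is not centrally symmetric.

### A. Conversion from Polytopes

We first construct a quadratic zonotope that stays inside the simplex and covers a neighborhood of each vertex.

**Lemma 1** (Corners). *Let $r\ge2$ be a power of two. There is a quadratic zonotope $\mathcal Q_0\subseteq\Delta_r$ with $2r-1$ factors, $\mathcal O(r^2)$ generators, and exponents in $\{0,1\}$ that contains*
$$(1-\tau)e_a+\tau y\qquad\text{for all } a\in\{1,\dots,r\},\ y\in\Delta_r,\ \tau\in[0,r^{-2}].$$

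*Proof.* Let $H\in\{\pm1\}^{r\times r}$ be the Sylvester–Hadamard matrix. It satisfies $H^TH=HH^T=rI$, and its first row and column consist of ones. For $f\in[-1,1]^r$ with $f_1=1$ and for $u\in[0,1]^r$, define
$$x=\frac1rHf,\qquad t_a=\frac1r+\frac1{r^2}\sum_{j\ne k}H_{(a,j)}H_{(a,k)}f_jf_k,$$
$$\Phi_a(f,u)=t_a+\frac1{r^2}\Big(u_a-x_a\sum_{b}u_b\Big).$$
Let $\mathcal Q_0$ be the image of $\Phi$. After substituting $u_a=(1+\alpha_a)/2$, it has the stated format.

Orthogonality of the columns of $H$ gives $\sum_at_a=1$ and $\sum_ax_a=f_1=1$. Hence $\sum_a\Phi_a=1$.

Since $\Phi_a$ is affine in each $f_j$, it suffices to check $\Phi_a\ge0$ for $f\in\{\pm1\}^r$. For such $f$ we have $t_a=x_a^2$, and $rx_a$ is an integer. Therefore
$$\Phi_a\ge x_a^2-|x_a|/r\ge0 .$$

Finally, if $f$ is the $a$-th row of $H$, then $x=t=e_a$. The choice $u=\tau r^2y$ now gives $\Phi=(1-\tau)e_a+\tau y$. ∎

As in the Shapley–Folkman lemma, Minkowski averaging fills the rest of the simplex. Because the corners are covered, finitely many summands fill it exactly.

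**Theorem 1** (Conversion Polytope). *Every polytope in $\mathbb R^n$ with $r\ge2$ vertices is a quadratic zonotope with $\mathcal O(r^2\log r)$ factors, $\mathcal O(r^3\log r)$ generators, and exponents in $\{0,1\}$.*

*Proof.* By repeating vertices we may assume that $r$ is a power of two. The polytope is a linear image of $\Delta_r$, so it suffices to represent $\Delta_r$. Put
$$L=\lceil3r\ln r\rceil,\qquad \lambda_k=\tfrac1r\big(1-\tfrac1r\big)^{k-1},\qquad \rho=\big(1-\tfrac1r\big)^L\le r^{-3}.$$
We claim that
$$\Delta_r=(\lambda_1+\rho)\mathcal Q_0\oplus\lambda_2\mathcal Q_0\oplus\dots\oplus\lambda_L\mathcal Q_0. \tag{1}$$
The weights sum to one, so the right side is contained in $\Delta_r$.

Conversely, let $y^{(0)}\in\Delta_r$. Given $y^{(k-1)}\in\Delta_r$, choose a coordinate $a_k$ whose value is at least $1/r$ and set
$$y^{(k)}=\frac{y^{(k-1)}-e_{a_k}/r}{1-1/r}\in\Delta_r .$$
Then $y^{(0)}=\sum_{k=1}^L\lambda_ke_{a_k}+\rho y^{(L)}$. With $\tau=\rho/(\lambda_1+\rho)\le r^{-2}$, this reads
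$$y^{(0)}=(\lambda_1+\rho)\big((1-\tau)e_{a_1}+\tau y^{(L)}\big)+\sum_{k=2}^L\lambda_ke_{a_k},$$
and Lemma 1 proves (1). The summands use disjoint factors, so the degree remains two.

*Complexity:* There are $L$ summands, each with $2r-1$ factors and $\mathcal O(r^2)$ generators. ∎

### B. Convex Hull

Each application of [1, Prop. 14] joins two sets and raises the degree by one. With Theorem 1, a total increase of two suffices for any number of sets.

**Proposition 1** (Convex Hull). *The convex hull of the union of $m$ SPZs in $\mathbb R^n$ of degree at most $\mu$ is an SPZ of degree at most $\mu+2$. Its size is polynomial in $m$, $n$, and the sizes of the given SPZs.*

*Proof.* Take $n+1$ copies of each parametrization, all with disjoint factors, and call them $F_1,\dots,F_r$, where $r=m(n+1)$. Let $\lambda$ be the quadratic parametrization of $\Delta_r$ from Theorem 1, again with new factors. By Carathéodory's theorem, the image of $\sum_a\lambda_aF_a$ is the convex hull.

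*Complexity:* Each monomial of $F_a$ is multiplied by the $\mathcal O(r^3\log r)$ monomials of $\lambda_a$. ∎

### C. Number of Generators

With unrestricted degree, $\Delta_r$ can be represented with $r$ generators: use [6, Thm. 3.2] and write each of its factors in $[0,1]$ as a square. No fixed degree achieves this.

**Proposition 2** (Order and Degree). *An SPZ of degree at most $\mu$ that is contained in $\Delta_r$ and contains all its vertices has at least $r^2/18^\mu$ generators.*

*Proof.* Replace the factors by cosines of independent uniform angles. Each coordinate $F_a$ becomes a nonnegative trigonometric polynomial with at most $2^\mu(h+q)$ frequencies, each of $1$-norm at most $\mu$. Since $F_a$ attains the value one, the Cauchy–Schwarz inequality gives
$$1\le\sqrt{2^\mu(h+q)}\;\|F_a\|_{L_2}.$$

By Weissler's theorem [14], multiplying the $k$-th Fourier coefficient by $3^{-|k|/2}$ is a contraction from $L_2$ to $L_4$ on the circle. By the usual tensorization, the corresponding statement holds on products of circles. Hence $\|F_a\|_{L_4}\le3^{\mu/2}\|F_a\|_{L_2}$. Hölder's inequality in the form
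$$\|Y\|_{L_2}^3\le\|Y\|_{L_1}\|Y\|_{L_4}^2 \tag{2}$$
then gives $\|F_a\|_{L_2}\le3^\mu\,\mathbb EF_a$. Thus $\mathbb EF_a\ge(18^\mu(h+q))^{-1/2}$, and the claim follows from $\sum_aF_a=1$. ∎

Bounded order therefore requires degree $\Omega(\log r)$. For each fixed $\mu\ge2$, Lemma 1 shows that the growth $r^2$ in Proposition 2 is optimal.

## III. Enclosure by Quadratic Zonotopes

We now ask how many factors degree two requires when over-approximation is allowed.

**Definition 2** (Enclosure Ratio). Let $\mathcal S=-\mathcal S$ be compact and $D\ge1$. A compact set $\mathcal Q$ is a *$D$-enclosure* of $\mathcal S$ if
$$\mathcal S\subseteq\mathcal Q\subseteq D\operatorname{conv}(\mathcal S).$$

Such an enclosure need not capture any non-convex feature of $\mathcal S$. Our lower bounds use only the inequalities $s_{\mathcal S}\le s_{\mathcal Q}\le Ds_{\mathcal S}$.

### A. Preliminary Results

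We need two classical inequalities. The first is Grothendieck's inequality [10]. For $A\in\mathbb R^{p\times p}$ and every matrix $X$ with $p$ rows of Euclidean norm at most one,
$$\sum_{j=1}^p\|(AX)_{(j,\cdot)}\|_2\le K_G\max_{x,y\in[-1,1]^p}x^TAy,\qquad K_G<1.783 . \tag{3}$$

For an integer $\ell\ge1$, call a random vector $\varepsilon$ *$\ell$-admissible* if it is standard Gaussian or if its entries are $2\ell$-wise independent uniform signs. The second inequality states that, for such $\varepsilon$ and symmetric $B_i\in\mathbb R^{p\times p}$,
$$\mathbb E\operatorname{tr}\Big(\sum_i\varepsilon_iB_i\Big)^{2\ell}\le(2\ell)^\ell\,p\,\Big\|\sum_iB_i^2\Big\|^\ell . \tag{4}$$
For independent signs, this is the noncommutative Khintchine inequality; see [11, Sec. 4]. The left side depends only on moments of order $2\ell$. The case of limited independence therefore follows directly, and the Gaussian case follows from the central limit theorem.

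**Definition 3** (Test). Let $\mathcal I_1,\dots,\mathcal I_M$ partition $\{1,\dots,n\}$ into blocks, and let $\gamma>0$. A random vector $\xi\in\mathbb R^n$ with finitely many values is a *$\gamma$-test* if
$$\mathbb E|\xi^Ta|\ge\frac{\gamma}{\sqrt M}\sum_{b=1}^M\|a_{\mathcal I_b}\|_2\qquad\text{for all }a\in\mathbb R^n .$$

**Lemma 2** (Matrix Test). *A $\gamma$-test satisfies, for every $V\in\mathbb R^{n\times k}$,*
$$\mathbb E\|V^T\xi\|_2\ge\frac{\gamma}{\sqrt M}\sum_{b=1}^M\|V_{(\mathcal I_b,\cdot)}\|_F .$$

*Proof.* Let $g\in\mathbb R^k$ be an independent standard Gaussian vector, and put $\kappa=\sqrt{2/\pi}$. Then
$$\kappa\,\mathbb E\|V^T\xi\|_2=\mathbb E|\xi^TVg|\ge\frac\gamma{\sqrt M}\sum_b\mathbb E\|V_{(\mathcal I_b,\cdot)}g\|_2 .$$
Jensen's inequality, applied to the vector of absolute values of the entries, gives $\mathbb E\|V_{(\mathcal I_b,\cdot)}g\|_2\ge\kappa\|V_{(\mathcal I_b,\cdot)}\|_F$. ∎

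The factors of a quadratic zonotope can have very different influence on the set. The next lemma finds one rescaling that works for a whole family of quadratic forms.

**Lemma 3** (Common Scaling). *For a finite family of symmetric matrices $A_i\in\mathbb R^{p\times p}$, let*
$$\sigma=\max_X\sum_{j=1}^p\Big(\sum_i\|(A_iX)_{(j,\cdot)}\|_2^2\Big)^{1/2}, \tag{5}$$
*where $X\in\mathbb R^{p\times p}$ has rows of norm at most one. There is a positive definite diagonal matrix $T$ with $\operatorname{tr}T\le2$ such that the matrices $B_i=T^{-1/2}A_iT^{-1/2}$ satisfy $\|\sum_iB_i^2\|\le2\sigma^2$.*

*Proof.* If $\sigma=0$, all $A_i$ vanish, so we assume $\sigma>0$. Define
$$\mathcal Y=\{Y\succeq0\mid Y_{(j,j)}\le1\ \forall j\},\qquad \mathcal W=\Big\{w\ \Big|\ w_j\ge\tfrac1{2p}\ \forall j,\ \sum_jw_j\le1\Big\},$$
and let $a_j(Y)=\sum_i(A_iYA_i)_{(j,j)}\ge0$. Writing $Y=XX^T$ shows that $\sum_j\sqrt{a_j(Y)}\le\sigma$ on $\mathcal Y$.

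For a given $Y\in\mathcal Y$, the weights $w_j=\frac1{2p}+\frac{\sqrt{a_j(Y)}}{2\sigma}$ therefore lie in $\mathcal W$ and satisfy
$$\sum_j\frac{a_j(Y)}{w_j}\le2\sigma^2 . \tag{6}$$
The left side is continuous, convex in $w$, and linear in $Y$, and both domains are compact and convex. By the minimax theorem, a single $w\in\mathcal W$ satisfies (6) for all $Y\in\mathcal Y$.

With $W=\operatorname{diag}(w)$ and $S=\sum_iA_iW^{-1}A_i$, this says that $\max_{Y\in\mathcal Y}\operatorname{tr}(SY)\le2\sigma^2$. This semidefinite program is strictly feasible. Its dual thus provides a nonnegative diagonal matrix $R\succeq S$ with $\operatorname{tr}R\le2\sigma^2$.

For $T=W+R/(2\sigma^2)$ we obtain $\operatorname{tr}T\le2$ and
$$\sum_iA_iT^{-1}A_i\preceq S\preceq R\preceq2\sigma^2T .$$
Multiplying by $T^{-1/2}$ on both sides proves the claim. ∎

We can now prove our main tool: a quadratic zonotope with few factors that is narrow in the test directions is also narrow in typical admissible directions. We write $\varepsilon^{[b]}$ for the vector $\varepsilon$ with all entries outside $\mathcal I_b$ set to zero.

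**Proposition 3** (Width Inequality). *Let $\mathcal Q\subset\mathbb R^n$ be a quadratic zonotope with $p$ dependent factors and any number of generators. For every $\gamma$-test $\xi$ and every $\ell$-admissible $\varepsilon$,*
$$\frac1M\sum_{b=1}^M\big\|s_{\mathcal Q}(\varepsilon^{[b]})\big\|_{L_{2\ell}}\le\frac{18}{\gamma}\sqrt\ell\;p^{1/(2\ell)}\;\mathbb E\,s_{\mathcal Q}(\xi). \tag{7}$$

*Proof.* Put $\Lambda=\gamma^{-1}\mathbb Es_{\mathcal Q}(\xi)$. With $\zeta=(\alpha,\beta)$, write the parametrization as
$$F(\zeta)=z_0+\sum_{j=1}^{p+q}\zeta_jz_j+\big(\alpha^TA_i\alpha\big)_{i=1}^n,$$
where the $A_i$ are symmetric. Let $A(d)=\sum_id_iA_i$.

*Step 1: Separating the parts.* The odd and even parts of $d^TF$ are both bounded in absolute value by $s_{\mathcal Q}(d)$ on the cube. Together with $z_0\in\mathcal Q$, the bound on the odd part gives
$$\sum_{j\ge0}|d^Tz_j|\le2s_{\mathcal Q}(d). \tag{8}$$
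For $x,y\in[-1,1]^p$, the number $x^TA(d)y$ is the difference of the values of the even part at $\alpha=(x+y)/2$ and $\alpha=(x-y)/2$. Hence
$$|x^TA(d)y|\le2s_{\mathcal Q}(d). \tag{9}$$

*Step 2: Applying the test.* Let $\tau_b=\sum_{j\ge0}\|(z_j)_{\mathcal I_b}\|_2$. Setting $d=\xi$ in (8) and taking expectations gives
$$\frac1M\sum_b\tau_b\le2\Lambda . \tag{10}$$

Let $\sigma_b$ be the quantity (5) for the family $(A_i)_{i\in\mathcal I_b}$, and let $X_b$ attain it. The matrix $X=M^{-1/2}[X_1\ \cdots\ X_M]$ has rows of norm at most one. For fixed $j$, apply Lemma 2 to the matrix whose $i$-th row is $(A_iX)_{(j,\cdot)}$. Keeping only the columns that belong to $X_b$ in the $b$-th summand, we get
$$\mathbb E\|(A(\xi)X)_{(j,\cdot)}\|_2\ge\frac\gamma M\sum_b\Big(\sum_{i\in\mathcal I_b}\|(A_iX_b)_{(j,\cdot)}\|_2^2\Big)^{1/2}.$$
We sum over $j$ and bound the left side by (3) and (9). This yields
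$$\frac1M\sum_b\sigma_b\le2K_G\Lambda . \tag{11}$$

*Step 3: Bounding the width.* Fix $b$, and take $T$ and $B_i$ from Lemma 3 for the family $(A_i)_{i\in\mathcal I_b}$. Since $\|T^{1/2}\alpha\|_2^2\le2$ on the cube,
$$s_{\mathcal Q}(\varepsilon^{[b]})\le\sum_{j\ge0}|z_j^T\varepsilon^{[b]}|+2\Big\|\sum_{i\in\mathcal I_b}\varepsilon_iB_i\Big\| .$$
We apply (4) to the last term and its scalar case to all other terms:
$$\big\|s_{\mathcal Q}(\varepsilon^{[b]})\big\|_{L_{2\ell}}\le\sqrt{2\ell}\,\tau_b+4\sqrt\ell\,p^{1/(2\ell)}\sigma_b .$$
Averaging over $b$ and using (10), (11), and $2\sqrt2+8K_G<18$ proves (7). ∎

For a single block, the inequality extends to enclosures obtained by splitting.

**Corollary 1** (Splitting). *Let $M=1$. Suppose that a union of quadratic zonotopes, whose numbers of dependent factors sum to $p$, is a $D$-enclosure of $\mathcal S$. Then, for every $\gamma$-test $\xi$ and every $\ell$-admissible $\varepsilon$,*
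$$\mathbb Es_{\mathcal S}(\varepsilon)\le\frac{18D}\gamma\sqrt\ell\;p^{1/(2\ell)}\;\mathbb Es_{\mathcal S}(\xi).$$

*Proof.* The pieces $\mathcal Q_k$ satisfy $s_{\mathcal S}^{2\ell}\le\sum_ks_{\mathcal Q_k}^{2\ell}$ and $s_{\mathcal Q_k}\le Ds_{\mathcal S}$. Raise (7) to the power $2\ell$, sum over $k$, and use $\|\cdot\|_{L_1}\le\|\cdot\|_{L_{2\ell}}$. ∎

By Definition 1, every piece contributes at least one to $p$. When $\ell$ is free, we take $\ell=\lceil\ln2p\rceil\le3\ln2p$, for which
$$18\sqrt\ell\,p^{1/(2\ell)}\le52\sqrt{\ln2p}. \tag{12}$$

### B. Convex Hull and Quadratic Map

Let $n=m^2$ with $m\ge2$, and partition the coordinates into $m$ blocks of size $m$. Place a cube $[-1,1]^m$ in the coordinate subspace of each block. The convex hull of these $m$ cubes is
$$\mathcal K_m=\Big\{x\ \Big|\ \sum_b\|x_{\mathcal I_b}\|_\infty\le1\Big\},\qquad s_{\mathcal K_m}(d)=\max_b\|d_{\mathcal I_b}\|_1 .$$

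**Theorem 2** (Degree Three versus Degree Two). *The set $\mathcal K_m$ is an SPZ of degree at most three and of size polynomial in $m$. For $D\ge1$, the least number $p$ of dependent factors of a quadratic zonotope that is a $D$-enclosure of $\mathcal K_m$ satisfies*
$$\frac{m}{(130D)^2}\le\ln2p\le C\Big(\frac m{D^2}+\ln m\Big).$$

*Proof.* The first claim is Proposition 1 with $\mu=1$.

*Lower bound.* Independently for each block $b$, choose a uniform index $i(b)\in\mathcal I_b$ and a uniform sign $\eta_b$. Let $\xi=\sum_b\eta_be_{i(b)}$, so that $s_{\mathcal K_m}(\xi)=1$. We show that $\xi$ is a $\gamma$-test with $M=m$ and $\gamma=2/(5\sqrt m)$. Averages of this kind were studied in [15]; here a direct argument suffices.

For $a\in\mathbb R^n$, put $Y_b=\eta_ba_{i(b)}$ and $Z_b=Y_b/\|a_{\mathcal I_b}\|_2$, with $Z_b=0$ if $a_{\mathcal I_b}=0$. The $Z_b$ are independent and symmetric, with $|Z_b|\le1$. On nonzero blocks, $\mathbb EZ_b^2=1/m$. By symmetry,
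$$\mathbb E|\xi^Ta|\ge\sum_b\mathbb E\Big[Y_b\sin\sum_{k}Z_k\Big]=\sum_b\mathbb E[Y_b\sin Z_b]\prod_{k\ne b}\mathbb E\cos Z_k .$$
Since $z\sin z\ge\frac45z^2$ for $|z|\le1$, we have $\mathbb E[Y_b\sin Z_b]\ge\frac4{5m}\|a_{\mathcal I_b}\|_2$. Each product is at least $(1-\frac1{2m})^{m-1}\ge\frac12$. This proves the test property.

Now let $\varepsilon$ consist of independent signs. A $D$-enclosure $\mathcal Q$ satisfies $s_{\mathcal Q}(\varepsilon^{[b]})\ge m$ and $s_{\mathcal Q}(\xi)\le D$. Proposition 3 and (12) give
$$m\le130\,D\sqrt{m\ln2p}.$$

*Upper bound.* We use the following consequence of [16, Thm. 4.2]. There are absolute constants $c_1,C_1>0$ such that, for all integers $1\le k\le m$, the convex hull of some set of at most $C_1me^{C_1k}$ sign vectors contains
$$c_1\{x\in[-1,1]^m\mid\|x\|_2\le\sqrt k\}\ \supseteq\ c_1\sqrt{k/m}\,[-1,1]^m .$$
Take $k=\lceil m/(c_1D)^2\rceil$. If this exceeds $m$, use all $2^m$ sign vectors instead. Place these vectors in every block, and let $\mathcal P$ be the convex hull of the resulting points. Then $\mathcal P\subseteq\mathcal K_m\subseteq D\mathcal P$, and $\mathcal P$ has at most $Cm^2e^{Cm/D^2}$ vertices. Applying Theorem 1 to $D\mathcal P$ completes the proof. ∎

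Thus $\ln2p=\Theta(m/D^2)$ for $1\le D\le\sqrt{m/\ln m}$. In particular, for $\mu=1$, the degree $\mu+2$ in Proposition 1 cannot be lowered at polynomial size.

SPZs without independent generators are closed under quadratic maps with polynomial growth in size [1, Prop. 12]. Quadratic zonotopes do not have this property even approximately.

**Corollary 2** (Quadratic Map). *There is a quadratic zonotope in $\mathbb R^{2m}$ of size polynomial in $m$ whose image $\mathcal S=-\mathcal S$ under a quadratic map has the following property. Every quadratic zonotope with $p$ dependent factors that is a $D$-enclosure of $\mathcal S$ has $D\ge\frac1{130}\sqrt{m/\ln2p}$.*

*Proof.* By Theorem 1, $\Delta_m\times[-1,1]^m$ is a quadratic zonotope of polynomial size. Its image $\mathcal S$ under $(\lambda,u)\mapsto(\lambda_bu_i)_{b,i}$ is symmetric and has convex hull $\mathcal K_m$. Hence $s_{\mathcal S}=s_{\mathcal K_m}$, and the proof of the lower bound in Theorem 2 applies. ∎

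### C. Intersection

Theorem 1 starts from a list of vertices. We next show that the resulting exponential cost is unavoidable at degree two, already for a polytope defined by $4n$ halfspaces.

**Theorem 3** (Intersection of Two Cubes). *For every $n$ there is an orthogonal matrix $U$ such that*
$$\mathcal K=[-1,1]^n\cap U^T[-1,1]^n$$
*has the following properties.*

1. *If a union of quadratic zonotopes with $p$ dependent factors in total is a $D$-enclosure of $\mathcal K$, then $\ln2p\ge cn/D^2$.*
2. *For $1\le D\le\sqrt n$, some single quadratic zonotope with $\ln2p\le Cn\ln(2D)/D^2$ is a $D$-enclosure of $\mathcal K$.*

*Proof.* By Kashin's theorem [17, Lecture 4], there are an absolute constant $c_0>0$ and an orthogonal matrix $U$ with
$$\|a\|_1+\|Ua\|_1\ge c_0\sqrt n\,\|a\|_2\qquad\text{for all }a\in\mathbb R^n .$$

*Lower bound.* Let $\xi$ be uniform on the $2n$ rows of $I$ and $U$. It is a test with $M=1$ and $\gamma=c_0/(2\sqrt n)$, and $s_{\mathcal K}(\xi)\le1$.

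By Vaaler's theorem [18], every central $n$-dimensional section of $[-1,1]^{2n}$ has volume at least $2^n$. The map $x\mapsto(x,Ux)$ multiplies lengths by $\sqrt2$ and maps $\mathcal K$ onto such a section. Hence $\operatorname{vol}\mathcal K\ge2^{n/2}$.

Let $\varepsilon$ be standard Gaussian, and let $\mathcal B$ be the Euclidean unit ball, whose volume is at most $(2\pi e/n)^{n/2}$. Urysohn's inequality [19, Ch. 1] gives
$$\mathbb Es_{\mathcal K}(\varepsilon)\ge\mathbb E\|\varepsilon\|_2\Big(\frac{\operatorname{vol}\mathcal K}{\operatorname{vol}\mathcal B}\Big)^{1/n}\ge\sqrt{\frac{2n}\pi}\sqrt{\frac n{\pi e}}\ge\frac n4 .$$
Corollary 1 and (12) now yield $n/4\le104\,c_0^{-1}D\sqrt{n\ln2p}$.

*Upper bound.* For $D<2$, apply Theorem 1 to $\mathcal K$, which has at most $2^{4n}$ vertices. For $D\ge2$ we use [8, Thm. 1.1]: if a positive integer $k$ satisfies
$$\big(D+\sqrt{D^2-1}\big)^k\ge6\binom{n+k}k^{1/2}, \tag{13}$$
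then every symmetric convex body $\mathcal K\subset\mathbb R^n$ admits a polytope $\mathcal P\subseteq\mathcal K\subseteq D\mathcal P$ with at most $8\binom{n+k}k$ vertices.

For $k=\lceil4n/D^2\rceil\ge4$, we have
$$\binom{n+k}k\le\big(e(1+D^2/4)\big)^k\le(eD^2/2)^k,\qquad D+\sqrt{D^2-1}\ge1.86\,D .$$
Since $(1.86/\sqrt{e/2})^4>6$, condition (13) holds. Theorem 1 applied to $D\mathcal P$ gives the claim. ∎

For $2\le D\le\sqrt n$, the upper bound holds for every symmetric convex body. Up to the factor $\ln(2D)$ in the exponent, no such body is harder to enclose than this intersection.

### D. Sets of Order One

Finally, we consider SPZs with only $n$ generators. For the following sets, quadratic zonotopes hardly improve on the simple zonotope enclosure of [1, Prop. 5].

**Theorem 4** (Degree Reduction). *Let $n\ge2$ be a power of two, and let $\ell$ be an integer with $1\le\ell\le n/2$. There is an explicit SPZ $\mathcal S=-\mathcal S\subset\mathbb R^n$ with $n$ generators, $2\ell\log_2n$ factors, and exponents in $\{0,1\}$ that has the following properties.*

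1. *The operation in [1, Prop. 5] returns $[-1,1]^n$, which is a $\sqrt n$-enclosure of $\mathcal S$.*
2. *If a union of quadratic zonotopes with $p$ dependent factors in total is a $D$-enclosure of $\mathcal S$, then*
$$D\ge\frac{\sqrt n}{63\,\ell\,\sqrt{\ln n}\;p^{1/(2\ell)}} .$$

*In particular, for large $n$, the choice $\ell=\lceil\ln^2n\rceil$ gives $\mathcal O(\log^3n)$ factors and $D\ge c\sqrt n/\ln^{5/2}n$ whenever $p\le n^{2\ln n}$.*

*Proof.* We use the standard construction of limited independence from Vandermonde matrices; compare [20]. Identify the field $\mathbb F_n$ linearly with $\mathbb F_2^{\log_2n}$. For each $z\in\mathbb F_n$, write $(1,z,\dots,z^{2\ell-1})$ as a binary vector, and let these $n$ vectors be the columns of $E$. Set $G=I_n$ and use no independent generators.

One row of $E$ consists of ones, so $\mathcal S=-\mathcal S$. Any $2\ell$ columns are linearly independent over $\mathbb F_n$, and hence over $\mathbb F_2$. If $\alpha$ is a uniform sign vector, then $\varepsilon=F(\alpha)$ therefore has $2\ell$-wise independent uniform entries. Moreover, $\varepsilon\in\mathcal S$.

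Every monomial has an odd exponent, so [1, Prop. 5] returns $[-1,1]^n$. Pairwise independence gives
$$s_{\mathcal S}(d)\ge\|d^T\varepsilon\|_{L_2}=\|d\|_2\ge\|d\|_1/\sqrt n ,$$
which proves the first property.

For the second property, note that $s_{\mathcal S}(\varepsilon)\ge\varepsilon^T\varepsilon=n$. Let $\xi$ consist of fully independent signs. By (2) and $\mathbb E(\xi^Ta)^4\le3\|a\|_2^4$, it is a test with $M=1$ and $\gamma=1/\sqrt3$.

Since $F$ is affine in each factor, $\operatorname{conv}(\mathcal S)$ is the convex hull of a symmetric set of at most $n^{2\ell}$ sign vectors. The standard bound on a maximum of sub-Gaussian variables gives
$$\mathbb Es_{\mathcal S}(\xi)\le\sqrt{2n\ln n^{2\ell}}=2\sqrt{n\ell\ln n}.$$
Corollary 1 now yields $n\le36\sqrt3\,D\,\ell\sqrt{n\ln n}\;p^{1/(2\ell)}$, and $36\sqrt3<63$. ∎

## IV. Reachability Analysis

The sets of Theorem 4 arise from quadratic dynamics. Their lower bound therefore applies to every reachability algorithm that returns quadratic zonotopes, whatever its time step, reduction method, or splitting strategy.

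**Corollary 3** (Reachable Set). *For every sufficiently large power of two $n$, there is a system $\dot x=f(x)$ of dimension $\mathcal O(n\log^3n)$, with a polynomial $f$ of degree two and an interval as initial set, whose reachable set $\mathcal R$ at time one has the following properties.*

1. *The set $\mathcal R$ is exactly an SPZ of order at most one with $\mathcal O(\log^3n)$ factors.*
2. *For every union $\mathcal Q\supseteq\mathcal R$ of quadratic zonotopes with at most $n^{2\ln n}$ dependent factors in total, there is a direction $d$ with*
$$s_{\mathcal Q}(d)\ge\frac{c\sqrt n}{\ln^{5/2}n}\,s_{\mathcal R}(d)>0 .$$

*Proof.* Take $\mathcal S$ from Theorem 4 with $\ell=\lceil\ln^2n\rceil$. Introduce one state for each factor, with $\dot\alpha_k=0$ and $\alpha_k(0)\in[-1,1]$. For each of the $n$ monomials $\alpha_{k_1}\cdots\alpha_{k_J}$, introduce a chain of states that start at zero and satisfy
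$$\dot y_1=\alpha_{k_1},\qquad\dot y_j=j\,y_{j-1}\alpha_{k_j}\quad(j=2,\dots,J).$$
Then $y_j(t)=t^j\alpha_{k_1}\cdots\alpha_{k_j}$. At time one every state is a single monomial, which proves the first property.

The projection of $\mathcal R$ onto the last states of the chains is $\mathcal S$. The same projection maps $\mathcal Q$ to a union $\mathcal Q'\supseteq\mathcal S$ of quadratic zonotopes with the same factors. This union is a $D$-enclosure of $\mathcal S$ for
$$D=\max_{\|d\|_2=1}\frac{s_{\mathcal Q'}(d)}{s_{\mathcal S}(d)},$$
where the denominator is at least one. Theorem 4 bounds $D$ from below, and a maximizing direction, padded with zeros, proves the second property. ∎

## V. Conclusions

The degree in the polytope conversion of [1] can be lowered to two, and convex hulls of zonotopes have cubic representations of polynomial size. Lowering those hulls to degree two can cost exponentially many factors, with the sharp exponent $\Theta(m/D^2)$ in the range given after Theorem 2. For some SPZs of order one, quadratic zonotopes of polynomial size improve on an interval enclosure by at most a polylogarithmic ratio, even with splitting. In high dimensions, the advantage of SPZs over quadratic zonotopes thus belongs to the representation itself and cannot be removed by better algorithms.

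These are asymptotic worst-case results, and their constants make them uninformative for the low-dimensional benchmarks in [1]. For fixed degrees above two, we have proved only the quadratic bound of Proposition 2. A superpolynomial bound for such degrees remains open, since both (3) and (4) are statements about matrices.

## References

[1] N. Kochdumper and M. Althoff, "Sparse polynomial zonotopes: A novel set representation for reachability analysis," *IEEE Trans. Autom. Control*, vol. 66, 2021. arXiv:1901.01780.

[2] M. Althoff, "Reachability analysis of nonlinear systems using conservative polynomialization and non-convex sets," in *Proc. HSCC*, 2013.

[3] A. Adjé, P.-L. Garoche, and A. Werey, "Quadratic zonotopes: An extension of zonotopes to quadratic arithmetics," in *Proc. APLAS*, 2015. arXiv:1411.5847.

[4] Y. Huang, E. Luo, S. Bak, and Y. Sun, "On the difficulty of intersection checking with polynomial zonotopes," in *Proc. ATVA*, 2023. arXiv:2305.09901.

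[5] N. Kochdumper and M. Althoff, "Representation of polytopes as polynomial zonotopes," arXiv:1910.07271, 2019.

[6] S. Sigl and M. Althoff, "M-representation of polytopes," arXiv:2303.05173, 2023.

[7] K. Kubjas, P. A. Parrilo, and B. Sturmfels, "How to flatten a soccer ball," arXiv:1606.02253, 2016.

[8] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *Int. Math. Res. Not.*, 2014. arXiv:1206.3993.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization," *J. ACM*, vol. 62, 2015.

[10] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, vol. 49, 2012. arXiv:1101.4195.

[11] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016. arXiv:1506.04711.

[12] P. G. Casazza and N. J. Nielsen, "A Gaussian average property of Banach spaces," *Illinois J. Math.*, vol. 41, 1997.

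[13] A. Ben-Aroya, O. Regev, and R. de Wolf, "A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs," in *Proc. FOCS*, 2008.

[14] F. B. Weissler, "Logarithmic Sobolev inequalities and hypercontractive estimates on the circle," *J. Funct. Anal.*, vol. 37, 1980.

[15] S. Kwapień and C. Schütt, "Some combinatorial and probabilistic inequalities and their application to Banach space theory," *Studia Math.*, vol. 82, 1985.

[16] A. E. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, "Smallest singular value of random matrices and geometry of random polytopes," *Adv. Math.*, vol. 195, 2005.

[17] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge Univ. Press, 1997.

[18] J. D. Vaaler, "A geometric inequality with applications to linear forms," *Pacific J. Math.*, vol. 83, 1979.

[19] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge Univ. Press, 1989.

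[20] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, 1986.
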